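# Pointwise Tracking the Optimal Regression Function at the Testing Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective regressor tracks the best regressor in a convex class if it is within $\epsilon$ of that regressor wherever it does not abstain. El-Yaniv and Wiener bounded the rejected mass using a disagreement coefficient and a risk bound. Localization sharpens their bound to the rate at which the class can be learned. We show that for norm-bounded linear and kernel regression, tracking can be polynomially faster than learning, without assuming that the model is correct. For the Sobolev ball of integer order $s>d/2$ on $[0,1]^d$ and small fixed $\epsilon$, the minimax rejected mass with $m$ examples is of order $m^{-4s/(4s+d)}$, whereas localization gives $m^{-2s/(2s+d)}$. We also show that convexity alone permits no such gain: over convex subclasses of the same ball, the localized bound is optimal up to a constant, in both $m$ and $\epsilon$.

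## 1 Introduction

Let $\mathcal F$ be a convex class of regressors, and let $f^*$ minimize the risk $R(f)=\mathbf E(f(x)-y)^2$ over $\mathcal F$ under an unknown distribution $P$. The conditional mean of $y$ need not belong to $\mathcal F$. From $m$ examples we wish to predict $f^*(x)$ to within $\epsilon$ at every accepted point, while rejecting as little mass as possible. The main theorem of El-Yaniv and Wiener [1, Theorem 3.8] achieves this with rejected mass at most
$$\theta_\epsilon\sqrt{(\sigma^2-1)\big(R(f^*)+\sigma\hat R(\hat f)\big)}.$$
Here $\theta_\epsilon$ is a disagreement coefficient, $\sigma$ is a multiplicative risk bound, and $\hat R(\hat f)$ is the least empirical risk. With the usual $\sigma-1\asymp m^{-1/2}$, the bound decays as $m^{-1/4}$.

Their strategy rejects wherever two regressors of nearly minimal empirical risk disagree. With a localized risk bound, the same strategy rejects only the disagreement region of a ball whose squared radius is the learning rate of $\mathcal F$ (Lemma 2.3). This is the best guarantee we know how to extract from the subsequent literature, and we take it as the benchmark.

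Section 3 goes past this benchmark for the unit ball of a kernel space. There, $f^*$ lies on the path of population ridge solutions. Each solution can be estimated pointwise without paying for the effective dimension, and locating $f^*$ on the path costs essentially the square root of that dimension. Theorem 3.5 bounds the rejected mass by the *sum* of the two costs, where earlier bounds *multiply* disagreement by complexity.

Section 4 proves that this is optimal for Sobolev balls. With $k_\epsilon=\epsilon^{-2d/(2s-d)}$ and fixed confidence, the distribution-free bounds compare as follows, up to constants and truncation at 1.

| Result | Rejected mass |
|---|---|
| [1], with $\sigma-1\asymp m^{-1/2}$ | $\epsilon^{-1}k_\epsilon^{1/2}\,m^{-1/4}$ |
| Localized benchmark | $\epsilon^{-2}k_\epsilon\, m^{-2s/(2s+d)}$ |
| Theorem 4.4, upper bound | $\epsilon^{-2}\big(m^{-4s/(4s+d)}+k_\epsilon\ln m/m\big)$ |
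| Theorem 4.4, lower bound | $\epsilon^{-2}\big(m^{-4s/(4s+d)}+k_\epsilon/m\big)$ |

Section 5 returns to general convex classes. Theorem 5.2 shows that on some convex subclasses of the Sobolev ball no strategy beats the second row. Any improvement on the benchmark must therefore use more than convexity.

***Related work.*** The reject option goes back to Chow [2]. Pointwise-competitive classification is developed in [3, 4]. Other work on selective regression, such as [5], rejects points of high conditional variance, which is a different goal. Disagreement coefficients that are quadratic in the radius were introduced in [6] and used for active learning with abstention in [7], in both cases with a correct model. Active learning with convex classes beyond that assumption is studied in [8]. The localized risk bounds are from [9, 10].

For a correct kernel model, pointwise confidence intervals free of the effective dimension are known [11]. Under misspecification, [12] gives asymptotic confidence sets for a ridge solution with fixed regularization, and [13] bounds the pointwise error of ridge regression. Our target differs in that its regularization parameter is an unknown function of $P$.

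We borrow several ideas. The square-root saving in estimating quadratic functionals, and the random-sign lower bound, are classical [14, 15]. Kong and Valiant [16] used the saving to estimate the optimal linear risk with fewer examples than learning requires. Averaged stochastic gradients are from [17], and our covariance induction is close to that of [18]. We also use the median trick [19] and Wyner's soft covering [20]. To our knowledge, Strategy 1, its coverage bound, and the minimax rates of Theorems 4.4 and 5.2 are new.

## 2 Selective regression, kernel balls and other preliminaries

We use the terminology of [1]. The sample $S_m$ consists of $m$ independent draws from $P$, and $f^*$ is any fixed risk minimizer in $\mathcal F$. A *selective regressor* $(f,g)$ predicts $f(x)$ when $g(x)=1$ and rejects when $g(x)=0$. Its *coverage* is $\Phi(f,g)=\mathbf E g(x)$. It is *$\epsilon$-pointwise optimal* if $|f(x)-f^*(x)|\le\epsilon$ whenever $g(x)=1$. Write $\|f\|_P^2=\mathbf E f(x)^2$ and
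$$\mathcal B_{\mathcal F}(f,r)=\{f'\in\mathcal F:\|f'-f\|_P\le r\},$$
$$\Delta_\epsilon G=P\{x:\ |f_1(x)-f_2(x)|\ge\epsilon\text{ for some }f_1,f_2\in G\}.$$

**Definition 2.1 (minimax rejection).** *$\mathrm{Rej}_m(\mathcal F,\epsilon,\delta)$ is the infimum of all $\alpha$ for which some strategy has the following property. For every $P$ with $|y|\le1$, with probability at least $1-\delta$, its output is $\epsilon$-pointwise optimal and has coverage at least $1-\alpha$.*

Our upper bounds output $f\in\mathcal F$. Our lower bounds also allow randomization and $f\notin\mathcal F$.

Let $\mathcal H$ be a separable reproducing kernel Hilbert space on $\mathcal X$ with norm $\|\cdot\|$. Thus $f(x)=\langle f,\phi(x)\rangle$, and we assume that $\phi$ is measurable with $\|\phi(x)\|\le1$. The *kernel ball* is $\mathcal K=\{f\in\mathcal H:\|f\|\le1\}$. Norm-bounded linear regression is the finite-dimensional case. Put
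$$\Sigma=\mathbf E\,\phi(x)\otimes\phi(x),\qquad \Sigma_\lambda=\Sigma+\lambda I,\qquad b=\mathbf E\,y\phi(x),\qquad \kappa_\lambda(x)^2=\lambda\langle\phi(x),\Sigma_\lambda^{-1}\phi(x)\rangle .$$
We abbreviate $\mathcal B(r)=\mathcal B_{\mathcal K}(0,r)$. If $\mathcal F\subseteq\mathcal K$ and $f_1,f_2\in\mathcal B_{\mathcal F}(f,r)$, then $\pm(f_1-f_2)/2\in\mathcal B(r)$. Hence
$$\Delta_\epsilon\mathcal B_{\mathcal F}(f,r)\le\Delta_\epsilon\mathcal B(r).\tag{1}$$

**Definition 2.2 (effective dimension bound).** *Let $N$ be a known nonincreasing function with $\operatorname{tr}(\Sigma\Sigma_\lambda^{-1})\le N(\lambda)$ for all $\lambda>0$, and let*
$$J(\tau)=\int_\tau^1\sqrt{N(\lambda)}\,\frac{d\lambda}{\lambda}.$$

The function $N$ takes the place of the risk bound $\sigma$ of [1]. The choices $N(\lambda)=1/\lambda$ and $N(\lambda)=\dim\mathcal H$ are valid for every $P$. The benchmark is the following combination of known results.

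**Lemma 2.3 (localized bound; [1, 9, 10]).** *Let $\mathcal F\subseteq\mathcal K$ be closed and convex, let $|y|\le1$, and let $\lambda$ satisfy $N(\lambda)\le m\lambda$. Set $\varrho=C(\lambda+\ln(1/\delta)/m)$ for a large absolute constant $C$. Run the strategy of [1] with $G=\{f\in\mathcal F:\hat R(f)\le\hat R(\hat f)+\varrho/2\}$. With probability at least $1-\delta$ it is $\epsilon$-pointwise optimal and rejects mass at most $\Delta_\epsilon\mathcal B_{\mathcal F}(f^*,\sqrt{2\varrho})$.*

*Proof.* Convexity gives $\|f-f^*\|_P^2\le R(f)-R(f^*)$ [1, Lemma 3.2]. The local Rademacher bound [9, Theorem 3.3], with the kernel estimate of [10] (see [9, Theorem 6.5]), then gives with probability at least $1-\delta$
$$R(f)-R(f^*)\le2\big(\hat R(f)-\hat R(f^*)\big)+\varrho\qquad\text{for all }f\in\mathcal F.$$
Taking $f=\hat f$ shows that $f^*\in G$. Taking $f\in G$ shows that $G\subseteq\mathcal B_{\mathcal F}(f^*,\sqrt{2\varrho})$. The strategy accepts $x$ exactly when $|f(x)-\hat f(x)|<\epsilon$ for all $f\in G$, so both claims follow. $\square$

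## 3 Pointwise optimality with coverage at the testing rate

In this section $\mathcal F=\mathcal K$, and the labels need only satisfy $\mathbf E[y^2\mid x]\le1$. Let $m\ge3$, $0<\epsilon\le1$, $0<\delta\le1/2$ and $\eta=\epsilon/24$. Fix a finite net $\mathcal C\subseteq\mathcal X$ and a measurable map $\pi:\mathcal X\to\mathcal C$, equal to the identity on $\mathcal C$, with $\|\phi(x)-\phi(\pi x)\|\le\eta/4$. For a sufficiently large absolute constant $K$, assume that
$$r^2:=\frac{K\ln(m|\mathcal C|/\delta)}{m}\le1,\qquad \frac{K\ln(1/\delta)}{m}\big(J(\tau)+\ln^2m\big)\le\tau\le1.\tag{2}$$

The *ridge path* is $f_\lambda=\Sigma_\lambda^{-1}b$ for $\lambda>0$. Let $\lambda^*=\inf\{\lambda>0:\|f_\lambda\|\le1\}$. Since $\|b\|\le1$, we have $\lambda^*\le1$. The number $\lambda^*$ is the Lagrange multiplier of the norm constraint, so $(\Sigma+\lambda^*I)f^*=b$, also when $\lambda^*=0$.

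The strategy uses one subroutine. Given a block of $n$ examples, $\lambda\in(0,2]$ and $z\in\mathcal H$, set $v_0=0$ and
$$v_t=v_{t-1}+\tfrac13\big[(y_t-v_{t-1}(x_t))\phi(x_t)+z-\lambda v_{t-1}\big],\qquad \bar v=\frac1n\sum_{t=1}^nv_t.\tag{3}$$
We write $\bar v_\lambda$ for the output when $z=0$.

---

**Strategy 1** Tracking along the ridge path

**Input:** $S_m,\delta,\epsilon,\mathcal C,\tau$.
**Output:** A selective regressor $(f,g)$ with $f\in\mathcal K$.

1. Let $L_0$ and $L_1$ be the least odd integers that are at least $8\ln(4/\delta)$ and $8\ln(4m|\mathcal C|/\delta)$, respectively. Split $S_m$ into $L_0$ pairs of blocks of size $n_0=\lfloor m/(6L_0)\rfloor$, another $L_1$ blocks of size $n_1=\lfloor m/(3L_1)\rfloor$, and a remainder with empirical measure $\hat P$. Set
$$\lambda_1=100/n_1,\qquad\Lambda=\{j\lambda_1:1\le j\le\lceil1/\lambda_1\rceil\},\qquad\beta=16\tau/\eta^2.$$
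2. For each pair of blocks, with outputs $\bar v_t,\bar v'_t$, form $\hat D(\lambda)=\int_\tau^\lambda(1-\langle\bar v_t,\bar v_t'\rangle)\,dt$. Take the largest $\lambda\in[\tau,1]$ with $\hat D(\lambda)\le\min_{[\tau,1]}\hat D+\tau/2$. Let $\hat\lambda$ be the median of these $L_0$ values, and let $\hat\nu$ be the least element of $\Lambda$ with $\hat\nu\ge\hat\lambda$.
3. For $\nu\in\Lambda$, let $\hat f_\nu(x)$ be the median of $\bar v_\nu(\pi x)$ over the $L_1$ blocks. Let $\hat\ell(x)$ be the median of $\bar v(\pi x)$ over the same blocks, when (3) is run with all labels set to zero, $\lambda=\lambda_1$ and $z=\lambda_1\phi(\pi x)$. Set $\mathcal A=\{x:\hat\ell(x)\le\eta^2/2\}$.
4. For $\mu\in\Lambda$ with $\mu\le\hat\nu$, set
$$U_\mu=\{x\in\mathcal A:\ |\hat f_\nu(x)-\hat f_{\hat\nu}(x)|>7\eta\text{ for some }\nu\in\Lambda\cap[\mu,\hat\nu]\}.$$
Let $\hat\mu$ be the least $\mu$ with $\hat P(U_\mu)\le2\beta$; it exists because $U_{\hat\nu}=\emptyset$. Let $g$ be the indicator of $\mathcal A\setminus U_{\hat\mu}$.
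5. Let $f$ be the element of $\mathcal K$ of least norm with $|f(c)-\hat f_{\hat\nu}(c)|\le11\eta$ at all accepted $c\in\mathcal C$. If there is none, output $f=0$ and $g=0$.

---

Step 2 builds a version space for the one-dimensional dual problem and returns an upper bound on $\lambda^*$. Step 4 needs no lower bound on $\lambda^*$, since it covers as much of the path as the rejection budget allows. By (2), $\lambda_1\le r^2\le1$, $\Lambda\subseteq(0,2]$ and $|\Lambda|<m$.

We first bound the bias and covariance of (3). The lemma does not require $n$ to exceed the effective dimension.

**Lemma 3.1.** *Suppose $\mathbf E[y^2\mid x]\le a^2$ with $a\ge0$. Let $w=\Sigma_\lambda^{-1}(b+z)$ and $B=a+\|w\|$. Then $\mathbf E\bar v=(I-Q)w$, where $Q$ is a function of $\Sigma$ with $0\preceq Q\preceq I$ and $Q\preceq\frac3n\Sigma_\lambda^{-1}$. Moreover,*
$$\operatorname{Cov}\bar v\preceq\frac{2B^2}{n}\Sigma\Sigma_\lambda^{-2}.$$

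*Proof.* Let $T=I-\Sigma_\lambda/3$, so that $0\preceq T\preceq I$. Let $\zeta_t$ be $(y_t-v_{t-1}(x_t))\phi(x_t)$ minus its conditional mean given the past. Then $v_t-w=T(v_{t-1}-w)+\zeta_t/3$, whence
$$\mathbf Ev_t=(I-T^t)w,\qquad v_t-\mathbf Ev_t=\tfrac13\sum_{j\le t}T^{t-j}\zeta_j.$$
The first claim follows with $Q=\frac1n\sum_{t=1}^nT^t$, because $\sum_{t\ge0}T^t=3\Sigma_\lambda^{-1}$.

The $\zeta_j$ are martingale differences. We show by induction that $\operatorname{Cov}\zeta_t\preceq\frac32B^2\Sigma$. If this holds before time $t$, then
$$\operatorname{Cov}v_{t-1}\preceq\tfrac16B^2\Sigma\sum_{i\ge0}T^{2i}\preceq\tfrac12B^2\Sigma\Sigma_\lambda^{-1}\preceq\tfrac12B^2I.$$
Now $v_{t-1}$ is independent of $(x_t,y_t)$, and $\|\mathbf Ev_{t-1}\|\le\|w\|$. Therefore $\mathbf E[(y_t-v_{t-1}(x_t))^2\mid x_t]\le B^2+\frac12B^2$, which completes the induction.

Finally, $\bar v-\mathbf E\bar v=\frac1n\sum_jV_j\zeta_j$ with $V_j=\frac13\sum_{i=0}^{n-j}T^i$. Each $V_j$ is a function of $\Sigma$ with $0\preceq V_j\preceq\Sigma_\lambda^{-1}$, and the covariance bound follows. $\square$

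We next study the path. Define
$$Z(\lambda)=1-\|f_\lambda\|^2,\qquad q(\lambda)=\langle f_\lambda,\Sigma_\lambda^{-1}f_\lambda\rangle=\langle b,\Sigma_\lambda^{-3}b\rangle.$$
The derivative of the path is $\dot f_\lambda=-\Sigma_\lambda^{-1}f_\lambda$, so $Z'=2q$ and $\|\dot f_\lambda\|_P^2\le q(\lambda)$. By the spectral theorem, $q$ is nonincreasing, while $\lambda^3q(\lambda)$ and $\lambda\|f_\lambda\|$ are nondecreasing. For $\lambda\in[\tau,1]$ put
$$\lambda^\circ=\max\{\lambda^*,\tau\},\qquad\Gamma(\lambda)=\int_{\lambda^\circ}^\lambda Z(t)\,dt,\qquad W(\lambda)=\Gamma(\lambda)+\tau.$$
We have $Z(\lambda^\circ)\ge0$, with equality if $\lambda^\circ>\tau$. Hence $\Gamma$ is nonnegative and does not decrease as $\lambda$ moves away from $\lambda^\circ$. If $I_\lambda$ is the interval between $\lambda^\circ$ and $\lambda$, Taylor's formula gives
$$\Gamma(\lambda)\ge2\int_{I_\lambda}|\lambda-t|\,q(t)\,dt.\tag{4}$$

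**Lemma 3.2.** *Let $\lambda\in[\tau,1]$ and $h(\lambda)=\min\{\lambda,\max\{|\lambda-\lambda^\circ|,\tau\}\}$. Then:*

*(a) $\|f_\lambda\|^2\le4W(\lambda)/\tau$;*

*(b) $q(\lambda)\le8W(\lambda)/h(\lambda)^2$;*

*(c) if $\lambda\ge\lambda^\circ$, then $\int_{\lambda^*}^\lambda\sqrt{q(t)}\,dt\le2\sqrt\tau+\sqrt{2\Gamma(\lambda)}$.*

*Proof.* (a) If $2\lambda\ge\lambda^*$, then $\|f_\lambda\|\le2\|f_{2\lambda}\|\le2$. Otherwise $\lambda^\circ=\lambda^*$ and
$$\Gamma(\lambda)\ge\int_\lambda^{2\lambda}(\|f_t\|^2-1)\,dt\ge\lambda\big(\|f_\lambda\|^2/4-1\big).$$
Rearrange and use $\lambda\ge\tau$.

(b) If $|\lambda-\lambda^\circ|\le\tau$, then $h(\lambda)=\tau$, and $q(\lambda)\le\|f_\lambda\|^2/\lambda\le4W(\lambda)/\tau^2$. Otherwise, restrict (4) to the subinterval of length $h(\lambda)$ with endpoint $\lambda$. There $t\le2\lambda$, so $q(t)\ge q(\lambda)/8$. This gives $\Gamma(\lambda)\ge q(\lambda)h(\lambda)^2/8$.

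(c) The interval $(\lambda^*,\lambda^\circ)$ is either empty or contained in $(0,\tau)$, and $q(t)\le1/t$ on it. It contributes at most $2\sqrt\tau$. With $l=(\lambda-\lambda^\circ)/2$, monotonicity of $q$, Cauchy–Schwarz and (4) give
$$\int_{\lambda^\circ}^\lambda\sqrt q\le2\int_{\lambda^\circ}^{\lambda^\circ+l}\sqrt q\le2\Big(l\int_{\lambda^\circ}^{\lambda^\circ+l}q\Big)^{1/2}\le\sqrt{2\Gamma(\lambda)}.\qquad\square$$

The next lemma says that the path from $\lambda^*$ to $\hat\lambda$ is short in $L_2(P)$.

**Lemma 3.3.** *With probability at least $1-\delta/4$, we have $\hat\lambda\ge\lambda^*$ and $\int_{\lambda^*}^{\hat\lambda}\sqrt{q(t)}\,dt\le4\sqrt\tau$.*

*Proof.* Consider one pair of blocks. Write $n=n_0$, $B=1+\|f_\lambda\|$ and $\hat Z(\lambda)=1-\langle\bar v_\lambda,\bar v'_\lambda\rangle$. By Lemma 3.1, the bias of $\hat Z(\lambda)$ satisfies
$$0\le\|f_\lambda\|^2-\|(I-Q)f_\lambda\|^2\le2\langle f_\lambda,Qf_\lambda\rangle\le6q(\lambda)/n.$$
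Let $u=(I-Q)f_\lambda$ and $V=\operatorname{Cov}\bar v_\lambda$. We have $\langle u,\Sigma\Sigma_\lambda^{-2}u\rangle\le q(\lambda)$ and $\operatorname{tr}(\Sigma^2\Sigma_\lambda^{-4})\le N(\lambda)/\lambda^2$. Since the two blocks are independent,
$$\operatorname{Var}\hat Z(\lambda)=2\langle u,Vu\rangle+\operatorname{tr}V^2\le\frac{4B^2q(\lambda)}n+\frac{4B^4N(\lambda)}{n^2\lambda^2}.$$
Lemma 3.2(a) gives $B^2\le9W(\lambda)/\tau$. Together with Lemma 3.2(b) and $h\ge\tau$, this yields
$$\frac{\mathbf E|\hat Z(\lambda)-Z(\lambda)|}{W(\lambda)}\le\Big(\frac{48}{n\tau}+\frac{17}{\sqrt{n\tau}}\Big)\frac1{h(\lambda)}+\frac{18\sqrt{N(\lambda)}}{n\tau\lambda}.$$
Also $\int_\tau^1d\lambda/h(\lambda)\le2+3\ln(1/\tau)\le5\ln m$. By (2), $n\tau$ exceeds any prescribed constant multiple of $J(\tau)+\ln^2m$ once $K$ is large. Thus $\mathbf E\int_\tau^1|\hat Z-Z|/W\le1/8$, and with probability at least $3/4$ this integral is at most $1/2$.

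On that event, put $\hat\Gamma=\hat D-\hat D(\lambda^\circ)$. Since $W(t)\le W(\lambda)$ for $t\in I_\lambda$,
$$|\hat\Gamma(\lambda)-\Gamma(\lambda)|\le\tfrac12\big(\Gamma(\lambda)+\tau\big)\qquad\text{for all }\lambda\in[\tau,1].$$
So $\hat\Gamma\ge(\Gamma-\tau)/2\ge-\tau/2$, while $\hat\Gamma(\lambda^\circ)=0$. Consequently $\lambda^\circ$ meets the condition of Step 2. Every $\lambda$ meeting that condition has $\hat\Gamma(\lambda)\le\tau/2$, and hence $\Gamma(\lambda)\le2\tau$. The value returned by the pair therefore lies in the interval $\{\lambda\in[\lambda^\circ,1]:\Gamma(\lambda)\le2\tau\}$.

By Hoeffding's inequality, the median lies in this interval except with probability $e^{-L_0/8}\le\delta/4$. Lemma 3.2(c) finishes the proof. $\square$

For the rest of the section write $\kappa=\kappa_{\lambda_1}$. For $\nu\ge\lambda_1$,
$$\lambda_1\|\Sigma_\nu^{-1}\phi(x)\|\le\kappa(x),\qquad\lambda_1\langle\phi(x),\Sigma\Sigma_\nu^{-2}\phi(x)\rangle\le\kappa(x)^2.\tag{5}$$

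**Lemma 3.4.** *With probability at least $1-\delta/4$, the following hold.*

*(a) For all $x\in\mathcal A$ and all $\nu\in\Lambda$ with $\nu\ge\lambda^*$, we have $\kappa(x)\le2\eta$ and $|\hat f_\nu(x)-f_\nu(x)|\le2\eta$.*

*(b) $P(\mathcal X\setminus\mathcal A)\le\Delta_{\epsilon/48}\mathcal B(r)$.*

*Proof.* Fix $c\in\mathcal C$ and one run of (3) in Step 3, with $w$ and $B$ as in Lemma 3.1. By that lemma, (5) and $n_1\lambda_1=100$, the bias of $\bar v(c)$ is at most $0.03B\kappa(c)$ in absolute value, and its variance is at most $0.02B^2\kappa(c)^2$. Hence $|\bar v(c)-w(c)|\le B\kappa(c)/2$ with probability at least $3/4$.

In a run with $z=0$ and $\nu\ge\lambda^*$, we have $w=f_\nu$ and $B\le2$. In a run with zero labels, $w=\lambda_1\Sigma_{\lambda_1}^{-1}\phi(c)$, so $w(c)=\kappa(c)^2$ and $B=\|w\|\le\kappa(c)$. Apply Hoeffding's inequality and a union bound over at most $m|\mathcal C|$ medians. With probability at least $1-\delta/4$, for all such $c$ and $\nu$,
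$$|\hat f_\nu(c)-f_\nu(c)|\le\kappa(c),\qquad\tfrac12\kappa(c)^2\le\hat\ell(c)\le\tfrac32\kappa(c)^2.$$

Both $\kappa$ and $f_\nu$, for $\nu\ge\lambda^*$, are 1-Lipschitz functions of $\phi(x)$. If $x\in\mathcal A$, then $\kappa(\pi x)\le\eta$, and (a) follows.

If $x\notin\mathcal A$, then $\kappa(\pi x)>\eta/2$, so $\kappa(x)>\eta/4$. The function $u=\lambda_1\Sigma_{\lambda_1}^{-1}\phi(x)/\kappa(x)$ has $u(x)=\kappa(x)$ and $\|u\|_P^2+\lambda_1\|u\|^2=\lambda_1$. Thus $u$ and $-u$ belong to $\mathcal B(r)$ and differ at $x$ by more than $\eta/2=\epsilon/48$. This proves (b). $\square$

We can now prove the main result.

**Theorem 3.5.** *Let $\mathbf E[y^2\mid x]\le1$, assume (2), and let $(f,g)$ be the output of Strategy 1. With probability at least $1-\delta$,*
$$\Phi(f,g)\ \ge\ 1-\Delta_{\epsilon/48}\,\mathcal B\!\left(\sqrt{\frac{K\ln(m|\mathcal C|/\delta)}{m}}\right)-\frac{K\tau}{\epsilon^2},\tag{6}$$
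*and $|f(x)-f^*(x)|<\epsilon$ for every $x$ with $g(x)=1$.*

*Proof.* Condition on the blocks, and suppose that the conclusions of Lemmas 3.3 and 3.4 hold.

*Rounding to the grid.* Suppose $\|w\|\le1$ and $(\Sigma+\mu I)w=b$ with $\mu\in[0,1]$. Let $\nu$ be the least element of $\Lambda$ with $\nu\ge\mu$. Then $w-f_\nu=(\nu-\mu)\Sigma_\nu^{-1}w$, so (5) gives $|w(x)-f_\nu(x)|\le\kappa(x)$. Let $\nu^*\le\hat\nu$ be the grid point so obtained from $\lambda^*$. For $x\in\mathcal A$,
$$|f^*(x)-f_{\nu^*}(x)|\le2\eta,\qquad|f_{\hat\lambda}(x)-f_{\hat\nu}(x)|\le2\eta.\tag{7}$$

*The budget reaches $\nu^*$.* Let $x\in U_{\nu^*}$, with witness $\nu$. Then $\nu<\hat\nu$, so $\lambda^*\le\nu<\hat\lambda$. By Lemma 3.4(a) and (7),
$$\int_{\lambda^*}^{\hat\lambda}|\dot f_t(x)|\,dt\ge|f_\nu(x)-f_{\hat\lambda}(x)|>7\eta-6\eta=\eta.$$
By Minkowski's inequality and Lemma 3.3, the left side has $L_2(P)$ norm at most $4\sqrt\tau$. Hence $P(U_{\nu^*})\le16\tau/\eta^2=\beta$.

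The remainder contains at least $m/3$ examples and is independent of the sets $U_\mu$. By the Chernoff bounds, except with probability $me^{-\beta m/9}\le\delta/4$, all $\mu$ satisfy
$$P(U_\mu)\le\beta\ \Rightarrow\ \hat P(U_\mu)\le2\beta,\qquad\hat P(U_\mu)\le2\beta\ \Rightarrow\ P(U_\mu)\le4\beta.$$
Therefore $\hat\mu\le\nu^*$ and $P(U_{\hat\mu})\le4\beta\le K\tau/\epsilon^2$.

*Accuracy and coverage.* Let $x\in\mathcal A\setminus U_{\hat\mu}$. Since $\nu^*\in[\hat\mu,\hat\nu]$,
$$|\hat f_{\hat\nu}(x)-f^*(x)|\le7\eta+|\hat f_{\nu^*}(x)-f_{\nu^*}(x)|+|f_{\nu^*}(x)-f^*(x)|\le11\eta.$$
Thus $f^*$ is feasible in Step 5, and (6) follows from Lemma 3.4(b). If $x$ is accepted, so is $\pi x$. As $\|f-f^*\|\le2$, we obtain $|f(x)-f^*(x)|\le22\eta+\eta/2<\epsilon$. The three failure probabilities sum to less than $\delta$. $\square$

**Remark 3.1.** Fix $\delta$. If $N(\lambda)\asymp\lambda^{-p}$ with $0<p\le1$, one can take $\tau\asymp m^{-2/(2+p)}$, whereas Lemma 2.3 has $\varrho\asymp m^{-1/(1+p)}$. For the always valid value $p=1$, these are $m^{-2/3}$ and $m^{-1/2}$. In dimension $D$ they are $(\sqrt D\ln m+\ln^2m)/m$ and $D/m$. In addition, $\tau$ is not multiplied by a disagreement coefficient.

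**Remark 3.2.** The first term of (6) uses the worst center, by (1), together with a smaller tolerance and a net. So (6) need not improve on Lemma 2.3 for every individual $P$. For bounded labels, running both strategies and predicting with one that accepts gives the better of the two bounds, with failure probability $2\delta$ and a predictor that may lie outside $\mathcal K$.

## 4 Selective Sobolev regression

Let $\mathcal X=[0,1]^d$, and let $\mathcal H$ be the Sobolev space $W^{s,2}$ of integer order $s>d/2$. Its norm is scaled so that $\|\phi(x)\|\le1$. Put
$$p=\frac d{2s},\qquad k_t=t^{-2p/(1-p)}=t^{-2d/(2s-d)}.$$
Here and in Section 5, $\delta\in(0,1/10]$ is fixed, $\epsilon\le\epsilon_0$ and $m\ge m_0$. The positive constants $c,C,\epsilon_0,m_0$ depend only on $\mathcal H$ and $\delta$. We use three standard facts.

- **(S1)** By the Sobolev embedding, $\|\phi(x)-\phi(x')\|\le C|x-x'|^{1/4}$. So there is a net with $\ln|\mathcal C|\le C\ln(2/\epsilon)$.
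- **(S2)** For $t\in(0,1]$, some subspace of dimension at most $Ck_t$ is within $t$ of every $\phi(x)$. Indeed, on cubes of side $h$, the Bramble–Hilbert lemma [21, Chapter 4] gives piecewise polynomial approximations with uniform error $Ch^{s-d/2}\|f\|$. Their $O(h^{-d})$ coefficients are bounded linear functionals of $f$, whose representers span the subspace.
- **(S3)** For each $n$, a fixed subcube contains points $z_1,\dots,z_n$ and supports functions $\psi_1,\dots,\psi_n$ with $\psi_i(z_j)=\mathbb I(i=j)$ and $\|\sum_ie_i\psi_i\|\le Cn^{1/(2p)}|e|_n$, where $|e|_n^2=\frac1n\sum_ie_i^2$. Take disjointly supported rescalings of one smooth bump.

The next lemma supplies the inputs to Theorem 3.5. Eigenvalue estimates of this kind for arbitrary measures go back to Birman and Solomjak [22]; we include a short proof.

**Lemma 4.1.** *For every $P$ and all $r,\lambda>0$, we have $\Delta_\epsilon\mathcal B(r)\le Ck_\epsilon r^2/\epsilon^2$ and $\operatorname{tr}(\Sigma\Sigma_\lambda^{-1})\le C\lambda^{-p}$.*

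*Proof.* Suppose $S=\{\kappa_\lambda\ge t\}$ has mass $\alpha>0$. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $\Sigma'=\mathbf E[\phi\otimes\phi\mid S]$. By (S2), $\sum_{i>k}s_i\le t^2/4$ for some $k\le Ck_t$. Since $\Sigma\succeq\alpha\Sigma'$,
$$t^2\le\mathbf E[\kappa_\lambda^2\mid S]\le\sum_i\frac{\lambda s_i}{\alpha s_i+\lambda}\le\frac{k\lambda}\alpha+\frac{t^2}4.$$
Hence $P(\kappa_\lambda\ge t)\le Ck_t\lambda/t^2$. Every $u\in\mathcal B(r)$ has $|u(x)|\le\sqrt2\,\kappa_{r^2}(x)$ by Cauchy–Schwarz, which gives the first claim. For the second,
$$\lambda\operatorname{tr}(\Sigma\Sigma_\lambda^{-1})=\mathbf E\kappa_\lambda^2\le\int_0^1\min\{1,C\lambda v^{-1/(1-p)}\}\,dv\le C\lambda^{1-p}.\qquad\square$$

For the lower bounds, fix disjoint closed subcubes $\mathcal X_1,\mathcal X_2$. All distributions below have finite support and labels in $\{-1,1\}$, so they are specified by masses and conditional means. All risk minimizers agree on the support.

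The first construction hides a weak signal on $\mathcal X_1$. The signal cannot be detected, but fitting it uses up norm that $f^*$ would otherwise spend on two rare points of $\mathcal X_2$.

**Lemma 4.2.** $\mathrm{Rej}_m(\mathcal K,\epsilon,\delta)\ge c\min\{1,\epsilon^{-2}m^{-2/(2+p)}\}$.

*Proof.* *Two rare points.* For $x_1,x_2\in\mathcal X_2$ with $\rho=\|\phi(x_1)-\phi(x_2)\|>0$, the unit vector $(\phi(x_1)-\phi(x_2))/\rho$ takes values at $x_1$ and $x_2$ that differ by $\rho$. Subtract the average of these two values. Then multiply by a fixed smooth function equal to 1 on $\mathcal X_2$ and to 0 on $\mathcal X_1$. The result has norm at most a constant $C_1\ge1$.

By continuity of $\phi$, for small $\epsilon$ we can arrange that $\rho=8C_1\epsilon$. Dividing by $C_1$ gives $u\in\mathcal K$ that vanishes on $\mathcal X_1$ and has $u(x_1)=4\epsilon=-u(x_2)$.

*The distributions.* Take $z_1,\dots,z_n\in\mathcal X_1$ from (S3), and let
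$$a^2=C_2n^{-1/p},\qquad n=\lceil C_3m^{2p/(2+p)}\rceil,$$
where $C_2$ and then $C_3$ are chosen large. Thus $a\le1$ and $a^2\asymp m^{-2/(2+p)}$. Give mass $\alpha\le1/4$ to each of $x_1,x_2$, and spread the rest uniformly over the $z_i$. For $\xi\in\{-1,1\}^n\cup\{0\}$, let $P_{\xi,\pm}$ have conditional mean $a\xi_i$ at $z_i$ and $\pm u$ at $x_1,x_2$. Inside $|\cdot|_n$, we identify a function with its values at the $z_i$.

Call $\xi\in\{-1,1\}^n$ *good* if $|a\xi-f|_n\ge a/4$ for all $f\in\mathcal K$. Apply Lemma 4.1 to the uniform distribution on the $z_i$. For large $C_2$, at most $2C(a^2/16)^{-p}\le n/8$ eigenvalues of its operator $\Sigma$ exceed $a^2/16$. So, in the norm $|\cdot|_n$, all of $\mathcal K$ lies within $a/4$ of a subspace $V\subseteq\mathbb R^n$ of dimension at most $n/8$.

The projection of a uniform $\xi$ onto $V$ has expected squared norm at most $1/8$. With probability at least $5/6$ this squared norm is at most $3/4$. In that case $\xi$ is at distance at least $1/2$ from $V$, and is good.

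*The signal moves the minimizer.* Let $\xi$ be good, and let $f_\pm$ be the minimizer under $P_{\xi,\pm}$. We claim that for a suitable $\alpha\asymp\min\{1,a^2/\epsilon^2\}$, at least one sign satisfies
$$\max_{i=1,2}|f_\pm(x_i)\mp u(x_i)|>2\epsilon.\tag{8}$$
Suppose not. The values of $f_+-f_-$ at $x_1$ and $x_2$ then differ by at least $8\epsilon$, so $\|f_+-f_-\|\ge1/C_1$. By the parallelogram law, $\bar f=(f_++f_-)/2$ has norm at most $1-1/(8C_1^2)$. Also $|\bar f(x_i)|\le2\epsilon$ for $i=1,2$.

Put $e_i=a\xi_i-\bar f(z_i)$, so that $|e|_n\ge a/4$. By (S3), for a small constant $c_1\le1/4$,
$$f'=\bar f+\frac{c_1a}{|e|_n}\sum_ie_i\psi_i\in\mathcal K,\qquad|a\xi-f'|_n^2=(|e|_n-c_1a)^2\le|e|_n^2-\frac{c_1a^2}4.$$
By convexity, $|a\xi-f_\pm|_n\ge|e|_n$ for one of the signs. Under the distribution with that sign,
$$R(f')-R(f_\pm)\le-\frac{c_1a^2}8+2\alpha(6\epsilon)^2.$$
For $\alpha=\min\{1/4,\ c_1a^2/(600\epsilon^2)\}$ this is negative, contradicting the optimality of $f_\pm$. The claim follows.

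*The signal cannot be detected.* Relative to $P_{0,\pm}$, the density of $P_{\xi,\pm}$ is $1+a\xi_iy$ at $z_i$ and 1 elsewhere. With $\xi,\xi'$ independent and uniform on $\{-1,1\}^n$,
$$1+\chi^2\big(\mathbf E_\xi P_{\xi,\pm}^m\,\|\,P_{0,\pm}^m\big)=\mathbf E\Big(1+\frac{(1-2\alpha)a^2}n\sum_i\xi_i\xi'_i\Big)^m\le\exp\Big(\frac{m^2a^4}{2n}\Big).$$
For large $C_3$, the total variation distance is therefore at most $0.1$.

Suppose now that $\mathrm{Rej}_m<\alpha$, and take a strategy witnessing this. Let $E_\pm$ be the event that it accepts both $x_1$ and $x_2$ and predicts within $\epsilon$ of $\pm u$ there. Under $P_{0,\pm}$ the function $\pm u$ is a minimizer, so $E_\pm$ has probability at least $0.9$. Hence the average of $P_{\xi,\pm}^m(E_\pm)$ over $\xi$ and the sign is at least $0.8$.

On the other hand, $P^m_{\xi,\pm}(E_\pm)\le0.1$ whenever (8) holds. The same average is thus at most $1-\frac56\cdot\frac12\cdot0.9=0.625$, a contradiction. $\square$

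**Lemma 4.3.** $\mathrm{Rej}_m(\mathcal K,\epsilon,\delta)\ge c\min\{1,k_\epsilon/(m\epsilon^2)\}$.

*Proof.* By (S3) there are $k=\lfloor ck_\epsilon\rfloor\ge8$ points $x_1,\dots,x_k\in\mathcal X_2$, and functions $u_j$ supported in $\mathcal X_2$, with
$$\|u_j\|\le\tfrac12,\qquad u_j(x_i)=4\epsilon\,\mathbb I(i=j).\tag{9}$$
Give each $x_j$ mass $\alpha=\min\{1/(2k),c/(m\epsilon^2)\}$, and put the rest at one point of $\mathcal X_1$. Let $P_0$ have conditional mean 0, and let $P_j$ have conditional mean $u_j$. Then $\chi^2(P_j^m\|P_0^m)=(1+16\alpha\epsilon^2)^m-1$, so the total variation distance is at most $0.1$ for small $c$.

Suppose $\mathrm{Rej}_m<k\alpha/2$. For a strategy witnessing this, define
$$\mathcal Z=\{j:\ g(x_j)=1,\ f(x_j)<2\epsilon\}.\tag{10}$$
Under $P_0$ we have $|\mathcal Z|\ge k/2$ with probability at least $0.9$. Some $j$ therefore has $P_0^m(j\in\mathcal Z)\ge0.45$. But $P_j^m(j\in\mathcal Z)\le0.1$, a contradiction. $\square$

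**Theorem 4.4.** *For the Sobolev ball $\mathcal K$,*
$$c\min\Big\{1,\frac1{\epsilon^2}\Big(m^{-\frac{4s}{4s+d}}+\frac{k_\epsilon}m\Big)\Big\}\ \le\ \mathrm{Rej}_m(\mathcal K,\epsilon,\delta)\ \le\ \frac C{\epsilon^2}\Big(m^{-\frac{4s}{4s+d}}+\frac{k_\epsilon\ln m}m\Big).$$
*In particular, if $k_\epsilon\ln m\le m^{d/(4s+d)}$, the minimax rejection is of exact order $\min\{1,\epsilon^{-2}m^{-4s/(4s+d)}\}$.*

*Proof.* Since $2/(2+p)=4s/(4s+d)$, the lower bound follows from Lemmas 4.2 and 4.3.

For the upper bound we may assume $\epsilon\ge1/m$, as it is trivial otherwise. Then (S1) gives $r^2\le C\ln m/m$. By Lemma 4.1 we can take $N(\lambda)=C\lambda^{-p}$, so that $J(\tau)\le C\tau^{-p/2}$. Hence (2) holds with $\tau=Cm^{-2/(2+p)}$ for $m\ge m_0$. Apply Theorem 3.5, and bound its disagreement term by Lemma 4.1. $\square$

## 5 Rejection in general convex classes

We now show that Lemma 2.3 cannot be improved for convex classes in general. The hard class is a convex hull of codewords on $\mathcal X_1$, each attached to one bump on $\mathcal X_2$. The codeword determines where $f^*$ has its bump, while the sample reveals almost nothing about that location.

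Assume $\epsilon\ge1/m$, and keep $k$, $x_j$ and $u_j$ from (9). Take $n=\lceil m^{p/(1+p)}\rceil$ points $z_i\in\mathcal X_1$ and functions $\psi_i$ from (S3). Let $a^2=cn^{-1/p}$, with $c$ small enough that
$$\Big\|a\sum_i\xi_i\psi_i\Big\|\le\frac12\quad\text{for all }\xi\in\{-1,1\}^n,\qquad ma^2\le\frac n{100}.$$
Give each $x_j$ mass $\alpha=\min\{1/(2k),\ a^2/(10^4\epsilon^2)\}$, and spread the rest uniformly over the $z_i$. Let $P_\xi$ have conditional mean $a\xi_i$ at $z_i$ and 0 at every $x_j$. Let $\bar P=\mathbf E_\xi P_\xi^m$ for uniform $\xi$, and let $M=\lceil e^{n/50}\rceil$.

**Lemma 5.1.** *There are codewords $\xi^{j,l}\in\{-1,1\}^n$, for $j\le k$ and $l\le M$, whose pairwise inner products are at most $n/2$, such that the mixtures $\bar P_j=\frac1M\sum_lP_{\xi^{j,l}}^m$ satisfy*
$$\frac1k\sum_j\mathrm{TV}(\bar P_j,\bar P)\le0.1.$$

*Proof.* Draw the codewords independently and uniformly. By Hoeffding's inequality, the first property fails with probability at most $(kM)^2e^{-n/8}$. This tends to zero because $k$ is at most polynomial in $m$.

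Let $P_0$ have the same marginal and conditional mean zero. The density of $P_\xi^m$ relative to $P_0^m$ has second moment at most $(1+a^2)^m\le e^{n/100}$. The density of $\bar P_j$ is an average of $M$ independent such densities, and their mean is the density of $\bar P$. By Cauchy–Schwarz,
$$\mathbf E\,\mathrm{TV}(\bar P_j,\bar P)\le\sqrt{e^{n/100}/M}\le e^{-n/200}.$$
By Markov's inequality, both properties hold with positive probability for $m\ge m_0$. $\square$

**Theorem 5.2.** *With the supremum taken over nonempty closed convex subsets $\mathcal F$ of the Sobolev ball,*
$$\sup_{\mathcal F}\ \mathrm{Rej}_m(\mathcal F,\epsilon,\delta)\ \asymp\ \min\Big\{1,\ \frac{k_\epsilon}{\epsilon^2}\,m^{-\frac{2s}{2s+d}}\Big\}.$$

*Proof.* The upper bound follows from Lemma 2.3 with $\lambda=Cm^{-1/(1+p)}$, together with (1) and Lemma 4.1.

For the lower bound it suffices to treat $\epsilon\ge1/m$. Indeed, the right side equals 1 at $\epsilon=1/m$, and decreasing $\epsilon$ cannot decrease $\mathrm{Rej}_m$. Let $\mathcal F\subseteq\mathcal K$ be the convex hull of the functions
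$$f_{j,l}=a\sum_i\xi_i^{j,l}\psi_i+u_j.$$

Consider $P_\xi$ with $\xi=\xi^{j,l}$. The risk of $f_{j,l}$ exceeds that of the conditional mean by $16\alpha\epsilon^2$. Write $f^*$ as a convex combination that gives weight $1-t$ to $f_{j,l}$. By the separation of the codewords,
$$|a\xi-f^*|_n\ge\frac1n\sum_i\xi_i\big(a\xi_i-f^*(z_i)\big)\ge\frac{at}2.$$
The $z_i$ carry mass at least $1/2$, so optimality of $f^*$ gives $a^2t^2/8\le16\alpha\epsilon^2$. Hence $t\le1/8$. It follows that $f^*(x_j)\ge3.5\epsilon$, while $f^*(x_i)\le0.5\epsilon$ for $i\ne j$.

Suppose $\mathrm{Rej}_m(\mathcal F,\epsilon,\delta)<k\alpha/2$, and define $\mathcal Z$ by (10) for a strategy witnessing this. Under each $\bar P_j$, with probability at least $0.9$, we have $j\notin\mathcal Z$ and $|\mathcal Z|\ge k/2-1\ge3k/8$. Lemma 5.1 transfers both statements to $\bar P$:
$$\frac1k\sum_j\bar P(j\in\mathcal Z)\le0.2,\qquad\bar P\big(|\mathcal Z|\ge3k/8\big)\ge0.8.$$
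The first says that $\mathbf E_{\bar P}|\mathcal Z|\le0.2k$, and the second implies $\mathbf E_{\bar P}|\mathcal Z|\ge0.3k$. This contradiction shows that $\mathrm{Rej}_m\ge k\alpha/2$. Since $a^2\asymp m^{-1/(1+p)}=m^{-2s/(2s+d)}$, this is the claimed order. $\square$

## 6 Concluding remarks

For general convex classes, the localized form of the theorem of El-Yaniv and Wiener is optimal in the worst case, and the product of disagreement and learning rate cannot be avoided. For kernel balls the product can be replaced by a sum, and the learning rate by a testing rate. On Sobolev balls this gives the exact minimax order for every sufficiently small fixed $\epsilon$.

Some questions remain open. Theorem 4.4 leaves a gap of at most $\ln m$ when $\epsilon$ is polynomially small in $m$. The hard class of Theorem 5.2 depends on $m$ and $\epsilon$, and we do not characterize which fixed convex classes can be tracked faster than they can be learned. Our argument relies on the dual problem being one-dimensional, so classes defined by several quadratic constraints are a natural next case.
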